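\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{assm}{Assumption}
\newtheorem{lema}{Lemma}
\newtheorem{thme}{Theorem}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE \bf
A Short Convergence Proof for DeepONet-Based Dynamic Event-Triggered Backstepping Control of Reaction-Diffusion PDEs
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We give a short proof of the theorem of Yuan, Wang and Diagne on event-triggered boundary control with a learned backstepping kernel. The setting is theirs: a one-dimensional reaction-diffusion PDE with a large enough Robin coefficient, and a sufficiently smooth approximate kernel. A dwell time independent of the initial conditions follows from the Cauchy--Schwarz inequality, for all positive trigger parameters. If the kernel is accurate enough and the trigger weights the holding error strongly enough, exponential convergence follows from one energy inequality for the heat equation, at a rate that does not depend on the accuracy. The explicit overshoot constant of the original statement is obtained when the state weights in the trigger are small and the weight of the holding error is large. An example shows that this constant cannot hold for arbitrary state weights.
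\end{abstract}

\section{INTRODUCTION}

In event-triggered control (ETC), the input is held constant until a triggering rule asks for a new value. One must then show that the updates do not accumulate (no Zeno behavior) and that the state still converges. Dynamic triggers, and the device of adding the trigger variable to a Lyapunov function, go back to \cite{girard}. They were combined with backstepping for reaction-diffusion partial differential equations (PDEs) in \cite{rdek,rdck}. There the dwell time comes from a Riccati inequality for a ratio of signals, in the manner of \cite{tabuada}, with trigger weights tuned to the control gain. Integral estimates of the holding error are used for static triggers in \cite{ekk}. General results for other triggers are given in \cite{ws} for compact feedback and in \cite{baloul} for bounded control operators.

Neural operators (NOs) such as DeepONet \cite{lu} can replace the numerical solution of the backstepping kernel equations. The stability analysis of \cite{kbs} inserts the learned kernel into the backstepping transformation, which perturbs the target PDE inside the domain. Vazquez and Krstic \cite{vk} observed, for continuous-in-time feedback, that one can keep the exact transformation and treat a uniformly small gain error as a boundary input. Yuan, Wang and Diagne \cite{ywd} joined the analysis of \cite{kbs} to a dynamic trigger, taking the dwell-time argument from \cite{yw}. Their later paper \cite{ywd2} treats adaptive PDE-ODE cascades with a different trigger, in which a waiting time is imposed by design.

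This paper gives a simpler proof of the main result of \cite{ywd}, its Theorem 3, for the same plant, control law, trigger and notion of accuracy. There are two simplifications. First, the trigger variable dominates the integral of the squared derivative of the holding error. This gives the dwell time directly, with no Riccati comparison and no tuning. Second, the accuracy condition of \cite{ywd} makes the gain error small as a functional on $H^1$, although not in $L^2$. That is enough to use the exact transformation as in \cite{vk}. The approximate transformation, its inverse kernel and the in-domain perturbations are then not needed, and one quadratic form bounds every remaining state term. As in \cite{ywd}, convergence requires a sufficiently accurate kernel and suitable trigger weights. A last step yields the overshoot constant stated in \cite{ywd}, for small state weights and a large weight on the holding error.

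Section \ref{sec2} describes the plant and the exact transformation. Section \ref{sec3} estimates the gain error, and Section \ref{sec4} defines the trigger. The theorem is stated and proved in Section \ref{sec5}. Section \ref{sec6} gives the example and compares parameters, and Section \ref{sec7} concludes.

\textbf{Notation:} We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of the real space $L^2(0,1)$, and $\|\cdot\|_\infty$ for the supremum norm. The profile $u(\cdot,t)$ is denoted by $u[t]$, or by $u$ when the time is clear. We set $\mathcal{T}=\{(x,y):0\le y\le x\le1\}$.

\section{Problem Formulation and Exact Backstepping Design}\label{sec2}

\subsection{Problem statement}
The plant, with state $u$ and input $U$, is
\begin{align}
&u_t(x,t)=\varepsilon u_{xx}(x,t)+\lambda(x)u(x,t),\label{p1}\\
&u_x(0,t)=0,\qquad u_x(1,t)+qu(1,t)=U(t),\label{p2}
\end{align}
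for $x\in(0,1)$ and $t>0$, where $\varepsilon>0$ and $\lambda\in C^2([0,1])$ is nonnegative. Put
\begin{align*}
\bar\lambda=\|\lambda\|_\infty,\qquad \ell=\bar\lambda/\varepsilon,\qquad \beta=\ell e^{\ell/4}.
\end{align*}
The following is Assumption 1 of \cite{ywd}.
\begin{assm}\label{as1}
$q>(\ell+1)/2$.
\end{assm}

\subsection{Exact backstepping design}
The kernel equations
\begin{align}
&k_{xx}-k_{yy}=\frac{\lambda(y)}{\varepsilon}k,\qquad k_y(x,0)=0,\label{k1}\\
&k(x,x)=-\frac1{2\varepsilon}\int_0^x\lambda(y)\,dy\label{k2}
\end{align}
have a unique solution $k\in C^2(\mathcal T)$ \cite{sk}. Define
\begin{align*}
&(Tf)(x)=f(x)-\int_0^xk(x,y)f(y)\,dy,\\
&\wp=q+k(1,1),\qquad K(y)=\wp k(1,y)+k_x(1,y).
\end{align*}
Assumption \ref{as1} gives $1/2<\wp\le q$. The next lemma is the usual successive approximation bound \cite{sk}, included to make the constants explicit.

\begin{lema}\label{lemT}
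We have $|k|\le\beta/2$ and $|k_x|\le\ell/2+\ell\beta/4$. The operators $T$ and $T^{-1}$ have norm at most $e^{\beta/2}$ on both $L^2(0,1)$ and $C([0,1])$.
\end{lema}
\begin{proof}
Let $G(s,r)=k(s+r,|s-r|)$ for $s,r\ge0$, $s+r\le1$. By \eqref{k1}, $G$ is $C^2$ and $|G_{sr}|\le\ell|G|$. By \eqref{k2}, $G(0,0)=0$ and $|G_s(s,0)|,|G_r(0,r)|\le\ell/2$. Hence $|G|\le\ell/2+\ell\int_0^s\!\int_0^r|G|$, and iteration gives $|G|\le\frac\ell2e^{\ell sr}\le\beta/2$. Integrating $G_{sr}$ once then bounds $k_x=(G_s+G_r)/2$.

For $n\ge1$, the kernel of $(I-T)^n$ is bounded by $(\beta/2)^n(x-y)^{n-1}/(n-1)!$. Its norm on either space is therefore at most $(\beta/2)^n/n!$, and the Neumann series gives the last claim.
\end{proof}

For $f\in H^2(0,1)$ with $f'(0)=0$, two integrations by parts give
\begin{align}
(Tf)''-Tf''={}&-2f(x)\frac{d}{dx}k(x,x)+k_y(x,0)f(0)\notag\\
&-\int_0^x(k_{xx}-k_{yy})(x,y)f(y)\,dy.\label{comm}
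\end{align}
By \eqref{k1} and \eqref{k2}, the right side is $T(\lambda f)/\varepsilon$. Evaluating $(Tf)'$ at the two ends as well, we see that for any input the function $w=Tu$ satisfies
\begin{align}
&w_t=\varepsilon w_{xx},\qquad w_x(0,t)=0,\notag\\
&w_x(1,t)+\wp w(1,t)=g(t),\label{target}
\end{align}
with $g=U-\ip{K}{u}$.

All our estimates use the quadratic form
\begin{align*}
E(v)=\|v'\|^2+\wp v(1)^2,\qquad v\in H^1(0,1).
\end{align*}
Since $|v(x)|\le|v(1)|+\|v'\|$ and $1+1/\wp<3$,
\begin{align}
\|v\|^2\le\|v\|_\infty^2\le3E(v),\qquad \|v\|_\infty^2\le3e^\beta E(Tv).\label{sup}
\end{align}
Every solution of \eqref{target} satisfies
\begin{align*}
\frac d{dt}\|w\|^2=-2\varepsilon E(w)+2\varepsilon w(1,t)g.
\end{align*}
Using $2w(1,t)g\le E(w)+g^2/\wp$ and \eqref{sup}, we get
\begin{align}
\frac d{dt}\|w\|^2+\frac\varepsilon6\|w\|^2\le-\frac\varepsilon2E(w)+\frac\varepsilon\wp g^2.\label{energy}
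\end{align}

\section{NO-approximated Control Gain}\label{sec3}

Let $\hat k$ be the kernel returned by the neural operator, and put
\begin{align*}
\tilde k=k-\hat k,\qquad \hat K(y)=\wp\hat k(1,y)+\hat k_x(1,y).
\end{align*}
\begin{assm}\label{as2}
We have $\hat k\in C^2(\mathcal T)$ and $\hat K\in H^2(0,1)$, and $\hat k$ has accuracy $\iota>0$, which means that on $\mathcal T$
\begin{align}
|\tilde k|+2\Big|\frac d{dx}\tilde k(x,x)\Big|+|\tilde k_{xx}-\tilde k_{yy}-\lambda(y)\tilde k|<\iota.\label{acc}
\end{align}
\end{assm}
Condition \eqref{acc} is \cite[(23)]{ywd}. The smoothness is implicit in \cite{ywd}, whose trigger weights are defined through an $L^2$ norm involving $\hat K''$. It holds for any DeepONet with smooth activation functions.

\begin{lema}\label{lemK}
Under Assumptions \ref{as1} and \ref{as2}, there is $c>0$, depending only on $\varepsilon,q,\bar\lambda$, such that
\begin{align}
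|\ip{K-\hat K}{f}|\le c\,\iota\,E(Tf)^{1/2},\qquad f\in H^1(0,1).\label{gain}
\end{align}
\end{lema}
\begin{proof}
Let $p=\tilde k_x+\tilde k_y$. By \eqref{acc}, $|p(x,x)|\le\iota/2$ and $|p_x-p_y|=|\tilde k_{xx}-\tilde k_{yy}|\le(1+\bar\lambda)\iota$. Integrating from the diagonal in the direction $(1,-1)$ gives $|p|\le(1+\bar\lambda)\iota$. Now $K-\hat K=(\wp\tilde k+p-\tilde k_y)(1,\cdot)$. Integrating the last term by parts, we find
\begin{align*}
|\ip{K-\hat K}{f}|\le\iota\big((q+\bar\lambda+3)\|f\|_\infty+\|f'\|\big).
\end{align*}
Differentiating $Tf$ shows that
\begin{align*}
\|f'\|\le E(Tf)^{1/2}+(\|k\|_\infty+\|k_x\|_\infty)\|f\|_\infty.
\end{align*}
Lemma \ref{lemT} and \eqref{sup} finish the proof.
\end{proof}

The integration by parts is needed. An error $\tilde k=\phi(x-y)$ with $\phi$ small and $\phi'$ large satisfies \eqref{acc} while $\|K-\hat K\|$ is large. For such an error, the analogue of \eqref{comm} for $\hat k$ contains a large term $\hat k_y(x,0)f(0)$, which is absent from the target system \cite[(74)]{ywd}. Lemma \ref{lemK} covers these errors too.

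\section{Event-Triggered NO-approximated Boundary Control}\label{sec4}

Let $t_0=0$. On $[t_j,t_{j+1})$, the input and the holding error are
\begin{align}
U(t)=\ip{\hat K}{u[t_j]},\qquad d(t)=\ip{\hat K}{u[t]}-U(t).\label{law}
\end{align}
The trigger has positive parameters $\xi,\eta,\lambda_d,\kappa_1,\kappa_2,\kappa_3$. Its variable $m$ is continuous, starts from $m(0)<0$, and obeys
\begin{align}
\dot m&=-\eta m+\lambda_dd^2-Q,\label{m}\\
Q&=\kappa_1\|u[t]\|^2+\kappa_2u(1,t)^2+\kappa_3u(0,t)^2.\notag
\end{align}
If holding the input keeps $d^2\le-\xi m$ for all $t>t_j$, then $t_j$ is the last event and we set $t_{j+1}=\infty$. Otherwise
\begin{align}
t_{j+1}=\inf\{t>t_j:\ d(t)^2\ge-\xi m(t)\}.\label{trig}
\end{align}
We write $\mu=-m$ and $\kappa=\kappa_1+\kappa_2+\kappa_3$.

The solution is built one interval at a time. Suppose that $u[t_j]\in L^2$ and $\mu(t_j)>0$. For constant $U$, the function $u-U/q$ solves a self-adjoint parabolic problem with homogeneous boundary conditions and a time-independent source. Eigenfunction expansion gives a unique solution $u$ in
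\begin{align*}
C([t_j,\infty);L^2)\cap L^2_{\rm loc}([t_j,\infty);H^1)\cap C^1((t_j,\infty);H^2).
\end{align*}
Thus $Q$ is locally integrable, and $d$ and $\mu$ are continuous while the input is held. Since $d(t_j)=0$, we have $t_{j+1}>t_j$. On $(t_j,t_{j+1})$,
\begin{align}
d^2\le\xi\mu,\quad\text{and so}\quad \dot\mu+(\eta+\lambda_d\xi)\mu\ge Q\ge0.\label{mu}
\end{align}
Hence $\mu$ stays positive, including at $t_{j+1}$ if that time is finite, and the construction continues.

\section{Main Result}\label{sec5}

As in \cite{ywd}, let
\begin{align*}
&\Omega(t)=\|u[t]\|^2+|m(t)|,\\
&\Upsilon=(1+a^2)(1+a^2e^{2a}),\qquad a=\iota+2\ell e^{4\ell}.
\end{align*}

\begin{thme}\label{main}
Let Assumptions \ref{as1} and \ref{as2} hold. There are positive constants $\iota^*,\kappa^*,\lambda_d^*$, depending only on $\varepsilon,q,\bar\lambda$, such that the closed loop \eqref{p1}, \eqref{p2}, \eqref{law}--\eqref{trig} has the following properties for all $\xi,\eta>0$, $u[0]\in L^2(0,1)$ and $m(0)<0$.

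1) For all positive $\iota,\kappa_1,\kappa_2,\kappa_3,\lambda_d$, we have $t_{j+1}-t_j>\tau$, where $\tau>0$ is given by \eqref{tau} and is independent of the initial conditions. So there is no Zeno behavior, and the solution exists for all $t\ge0$.

2) If $\iota<\iota^*$ and $\lambda_d\ge48e^\beta\kappa/\wp$, then for all $t\ge0$
\begin{align}
\Omega(t)\le M\,\Omega(0)e^{-\sigma t},\qquad\sigma=\min\{\eta,\varepsilon/6\},\label{decay}
\end{align}
where $M$ depends only on $\varepsilon,\bar\lambda,\kappa$.

3) If $\iota<\iota^*$, $\kappa\le\kappa^*$ and $\lambda_d\ge\lambda_d^*$, then \eqref{decay} holds with $M=\Upsilon$.
\end{thme}

Theorem 3 of \cite{ywd} leaves $\kappa_1,\kappa_2,\kappa_3,\lambda_d$ to be chosen in the proof. It asserts that there is no Zeno behavior and that \eqref{decay} holds with $M=\Upsilon$ and a rate $\min\{\eta,\sigma^*\}$, where $\sigma^*<\varepsilon/8$. It therefore follows from properties 1 and 3. The two choices of weights are compared in Section \ref{sec6}.

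\subsection{Proof of property 1 of Theorem \ref{main}}
On $(t_j,t_{j+1})$ we have $\dot d=\ip{\hat K}{\varepsilon u_{xx}+\lambda u}$ and $u_x(1,t)=\ip{\hat K}{u}-d-qu(1,t)$. Two integrations by parts give
\begin{align*}
\dot d=-b_0d+\ip{b_1}{u}-b_2u(1,t)+b_3u(0,t),
\end{align*}
where
\begin{align*}
b_0&=\varepsilon\hat K(1),& b_1&=\varepsilon\hat K''+(\lambda+b_0)\hat K,\\
b_2&=qb_0+\varepsilon\hat K'(1),& b_3&=\varepsilon\hat K'(0).
\end{align*}
Put $\gamma=\eta+\lambda_d\xi+\frac12$ and
\begin{align*}
L=2\xi b_0^2+\frac{\|b_1\|^2}{\kappa_1}+\frac{b_2^2}{\kappa_2}+\frac{b_3^2}{\kappa_3}.
\end{align*}
By the Cauchy--Schwarz inequality and \eqref{mu},
\begin{align*}
\dot d^{\,2}\le L\Big(\frac\mu2+Q\Big)\le L(\dot\mu+\gamma\mu)\le L\frac d{dt}\big(e^{\gamma(t-t_j)}\mu\big).
\end{align*}
Suppose that $h=t_{j+1}-t_j$ is finite. Since $d(t_j)=0$,
\begin{align*}
\xi\mu(t_{j+1})=d(t_{j+1}^-)^2\le h\int_{t_j}^{t_{j+1}}\!\dot d^{\,2}dt\le Lhe^{\gamma h}\mu(t_{j+1}).
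\end{align*}
Dividing by $\mu(t_{j+1})>0$ gives $Lh\ge\xi e^{-\gamma h}>\xi(1-\gamma h)$, that is,
\begin{align}
h>\tau:=\frac1{\gamma+L/\xi}.\label{tau}
\end{align}
This proves property 1.

\subsection{Proof of property 2 of Theorem \ref{main}}
By \eqref{law}, the boundary input in \eqref{target} is $g=-d-\ip{K-\hat K}{u}$. Lemma \ref{lemK} gives
\begin{align}
g^2\le2d^2+2c^2\iota^2E(w).\label{g}
\end{align}
Since $Q\le\kappa\|u\|_\infty^2$, equations \eqref{m} and \eqref{sup} give
\begin{align}
\dot\mu+\sigma\mu\le-\lambda_dd^2+3e^\beta\kappa E(w).\label{muup}
\end{align}
Let $\iota\le1/(4c)$. The hypothesis on $\lambda_d$ allows us to choose $R$ with
\begin{align}
24e^\beta\kappa\le R\varepsilon\le\wp\lambda_d/2.\label{R}
\end{align}
Set $V=R\|w\|^2+\mu$. We add $R$ times \eqref{energy} to \eqref{muup}, and use \eqref{g} and $2c^2\iota^2/\wp\le1/4$. Between events this gives
\begin{align}
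\dot V+\sigma V&\le-\Big(\frac{R\varepsilon}4-3e^\beta\kappa\Big)E(w)-\Big(\lambda_d-\frac{2R\varepsilon}\wp\Big)d^2\notag\\
&\le-\frac{R\varepsilon}8E(w).\label{V}
\end{align}
The function $V$ is continuous and the events do not accumulate, so $V(t)\le e^{-\sigma t}V(0)$. By Lemma \ref{lemT}, \eqref{decay} holds with
\begin{align}
M=\max\{1,e^\beta/R\}\max\{1,Re^\beta\}.\label{M}
\end{align}
Taking $R=24e^\beta\kappa/\varepsilon$ proves property 2.

\subsection{Proof of property 3 of Theorem \ref{main}}
Only the value of $M$ remains. Let $\iota\le1/(4c)$, $\kappa\le\varepsilon/24$ and $\lambda_d\ge4\varepsilon e^\beta$. Then $R=e^\beta$ satisfies \eqref{R}, and \eqref{M} gives $M=e^{2\beta}$. If $\beta=0$, then $M=1\le\Upsilon$ and we are done. Assume from now on that $\beta>0$.

Since $e^\beta\le e^a\le1+ae^a$, this $M$ is already below $(1+a)^2(1+ae^a)^2$, which is the constant that the final estimate \cite[(88)]{ywd} yields. The stated constant $\Upsilon$ is smaller than the latter, being $1+O(a^2)$ for small $a$. To reach it we use the following form of Kantorovich's inequality \cite{kant}, with the classical argument of \cite{dm}.

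\begin{lema}\label{lemP}
If $P$ is self-adjoint on $L^2(0,1)$ and $0\le P\le I$, then $\|T^{-1}PTf\|\le(\cosh\beta)\|f\|$ for all $f\in L^2(0,1)$.
\end{lema}
\begin{proof}
Let $v=T^{-1}PTf$ and $H=T^*T$. Lemma \ref{lemT} gives $e^{-\beta}I\le H\le e^\beta I$, so $(e^\beta I-H)(H-e^{-\beta}I)\ge0$. Hence
\begin{align*}
2\|Hv\|\|v\|\le\|Hv\|^2+\|v\|^2\le2(\cosh\beta)\ip{Hv}{v}.
\end{align*}
Since $P^2\le P$, we also have
\begin{align*}
\ip{Hv}{v}=\|PTf\|^2\le\ip{PTf}{Tf}=\ip{Hv}{f}.
\end{align*}
The last term is at most $\|Hv\|\|f\|$, and the claim follows.
\end{proof}

Let $S(t)$ be the semigroup of \eqref{target} with $g=0$. Its generator is self-adjoint with quadratic form $-\varepsilon E$, so \eqref{sup} gives $0\le S(t)\le e^{-\varepsilon t/3}I$. The function $z[t]=w[t]-S(t)w[0]$ solves \eqref{target} with the same $g$ as $w$ and with $z[0]=0$, and
\begin{align}
u[t]=T^{-1}S(t)Tu[0]+T^{-1}z[t].\label{split}
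\end{align}

Write $J(f)=\int_0^te^{\sigma s}f(s)\,ds$, and let $C$ denote constants that depend only on $\varepsilon,q,\bar\lambda$. Integrating \eqref{V} gives $J(E(w))\le C\Omega(0)$. Integrating \eqref{muup} then gives
\begin{align}
e^{\sigma t}\mu(t)+\lambda_dJ(d^2)\le\mu(0)+C\kappa\,\Omega(0).\label{mu2}
\end{align}
By \eqref{energy} applied to $z$, and then \eqref{g} and \eqref{mu2},
\begin{align*}
e^{\sigma t}\|z[t]\|^2\le2\varepsilon J(g^2)\le C(\lambda_d^{-1}+\iota^2)\Omega(0).
\end{align*}
Now apply Lemma \ref{lemP} with $P=e^{\sigma t/2}S(t)$ in \eqref{split}:
\begin{align*}
e^{\sigma t/2}\|u[t]\|\le(\cosh\beta)\|u[0]\|+C(\lambda_d^{-1/2}+\iota)\Omega(0)^{1/2}.
\end{align*}
Squaring and adding \eqref{mu2}, we obtain
\begin{align*}
e^{\sigma t}\Omega(t)\le\big(\cosh^2\beta+C(\lambda_d^{-1/2}+\iota+\kappa)\big)\Omega(0).
\end{align*}
Choose $\iota^*\le1/(4c)$, $\kappa^*\le\varepsilon/24$ and $\lambda_d^*\ge4\varepsilon e^\beta$ so that the term containing $C$ is at most $\beta^2$. Since $\sinh\beta\le\beta e^\beta$ and $\beta\le a$,
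\begin{align*}
\cosh^2\beta+\beta^2\le1+a^2e^{2a}+a^2\le\Upsilon.
\end{align*}
This proves property 3 and completes the proof of Theorem \ref{main}.

\section{Example and Comparison of Parameters}\label{sec6}

In our notation, the proof in \cite{ywd} chooses
\begin{align}
\kappa_1\ge8\|b_1\|^2/\xi,\qquad\kappa_2\ge8b_2^2/\xi,\qquad\kappa_3\ge8b_3^2/\xi,\label{rule}
\end{align}
and then takes $\lambda_d$ above a threshold. Theorem \ref{main} does not need \eqref{rule}. Its thresholds for $\lambda_d$ have not been optimized and may exceed the one in \cite{ywd}. The two sets of conditions are compatible: take $\kappa_1=\kappa_2=\kappa_3=\kappa^*/3$, and then $\xi$ and $\lambda_d$ large.

The conditions of \cite{ywd} put no upper bound on $\kappa_1$, but the constant $\Upsilon$ requires one. Take $\lambda\equiv0$, $\hat k=k=0$ and $u[0]\ne0$. Then \eqref{acc} holds for every $\iota>0$, and \eqref{rule} holds for all positive weights. Also $U\equiv d\equiv0$, so $u$ does not depend on the trigger. By \eqref{m},
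\begin{align*}
\Omega(1)\ge\mu(1)\ge\kappa_1e^{-\eta}\int_0^1\|u[t]\|^2dt.
\end{align*}
The right side tends to infinity with $\kappa_1$, while $\Upsilon\Omega(0)$ and the rate do not depend on $\kappa_1$. So the restriction on $\kappa$ in property 3 cannot be dropped.

Finally, nothing is lost in the dwell time. With $A=1+\eta+4b_0^2$ and $D=\lambda_d\xi$, the bound \cite[(73)]{ywd} equals
\begin{align*}
\int_1^2\frac{ds}{As+Ds^2/2}\le\int_1^2\frac{2\,ds}{(A+D)s^2}=\frac1{A+D}.
\end{align*}
Under \eqref{rule}, formula \eqref{tau} gives $1/\tau\le\eta+D+2b_0^2+7/8<A+D$, so $\tau$ is the larger of the two bounds.

\section{Conclusion}\label{sec7}

We have reproved the main theorem of \cite{ywd} using only the exact backstepping transformation. The dwell time follows from the Cauchy--Schwarz inequality for all positive trigger parameters. For an accurate kernel and large enough $\lambda_d$, exponential convergence at the rate $\min\{\eta,\varepsilon/6\}$ follows by adding the trigger equation to one energy inequality. The constant $\Upsilon$ holds when $\kappa$ is small and $\lambda_d$ is large.

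\end{document}
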